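# Classification with Colluding Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys binary labels from workers, one task per worker, and can verify neither their effort nor their reports. Liu and Chen [2016] score each worker against a classifier trained on the other reports, and show that honest effort is a Bayesian Nash equilibrium (BNE). We ask for protection against the whole crowd, when workers can pool their signals, decide adaptively who works, coordinate their reports and share their payments. As in their model, strategies depend on signals and not on feature vectors. We assume that low-effort signals are not negatively correlated with the label, and that the learner has one extra unlabeled point per worker.

We give a mechanism that uses no verified labels and no repeated tasks. (1) For any two or more workers, if features and labels are dependent and payments are scaled up enough, honest effort maximizes *every* worker's expected utility over *all* joint strategies. The only tie comes from all workers exerting effort and inverting their reports together, and it is unavoidable under these assumptions. (2) The guarantee is exact, and any learning algorithm meeting a mild nondegeneracy condition can train the reference. (3) For a VC class and enough workers, the required payment is independent of the dimension and of the crowd size. (4) Suppose also that workers are identical, shirking is uninformative, and the class contains an optimal discriminator of the two labels. Then this payment is within a constant factor of what a BNE alone requires without verified labels or repeated tasks. The number of workers is also of optimal order in the worst case.

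## 1 Introduction and formulation

Let $(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ have an unknown distribution $\mathcal D$, where $\mathcal X$ is a subset of a Euclidean space. The class priors are $\mathcal P_+,\mathcal P_-\in(0,1)$, and we put $\nu:=\mathcal P_+\mathcal P_-$. The class-conditional feature distributions are $\mathcal D_+,\mathcal D_-$, and $\mathrm{TV}$ is their total variation distance. For a bounded function $f$, define
$$\delta(f):=\tfrac12\big(\mathbb E_{\mathcal D_+}f-\mathbb E_{\mathcal D_-}f\big).$$
For a classifier $f:\mathcal X\to\{-1,+1\}$, this is one minus the sum of its two class-conditional error rates. For a concept class $\mathcal F$, let $\delta^*:=\sup_{f\in\mathcal F}|\delta(f)|\le\mathrm{TV}$. Let $R_{\mathcal D}$ be the 0-1 risk and $R^*$ its infimum over $\mathcal F$.

There are $N\ge2$ workers, and $n:=N-1$. Worker $i$ is assigned an independent task $(\mathbf x_i,y_i)\sim\mathcal D$, of which the learner sees only $\mathbf x_i$. The learner also draws an independent unlabeled point $\mathbf x_i'$ from the feature marginal. The worker chooses an effort $e_i\in\{0,1\}$, pays $c_ie_i$ with $c_i>0$, and then observes one signal $\tilde y_i$. Given $y_i=\pm1$, the signal is wrong with probability $p_{i,\pm}(e_i)$, independently of everything else. The worker reports $\hat y_i\in\{-1,+1\}$. Utility is expected payment minus expected cost.

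Write $a_i(e):=1-p_{i,+}(e)-p_{i,-}(e)$. We assume $p_{i,\pm}(1)<p_{i,\pm}(0)$ and $a_i(0)\ge0$. Some condition of the second kind is needed, since otherwise an inverted low-effort signal could be perfect. Workers need not be identical, and we set
$$a:=\min_i a_i(1),\qquad \Delta_a:=\min_i\,\big(a_i(1)-a_i(0)\big)>0,\qquad c:=\max_i c_i .$$

A *joint strategy* is a procedure with a shared random seed. It repeatedly picks a worker who has not yet acted, together with that worker's effort, using all signals observed so far. At the end it chooses all the reports. The *honest* strategy has everyone exert effort and report truthfully.

**Definition.** A mechanism is *collusion-proof* if no joint strategy gives any worker a higher utility than the honest strategy does. It is *strictly collusion-proof* if, in addition, equality for even one worker implies that almost surely everyone exerts effort and the report vector is $\tilde y$ or $-\tilde y$.

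Summing over workers shows that side payments cannot help any coalition. Under the strict notion, if at least one worker stays honest, every deviation by the others hurts every worker. In particular, honesty is a strict BNE.

Strategies use signals and not feature vectors, as in Liu and Chen [2016]. Without repeated tasks or verified labels, some such restriction is necessary: a worker who knows $\mathcal D$ and can process $\mathbf x_i$ could simulate the signal for free. Gao *et al.* [2019] and Yu and Zhang [2026] study cheap signals of this kind.

The closest earlier work is that of Liu and Chen [2016, 2017]. The 2016 mechanism estimates the error rates from repeated tasks and a known prior, and trains a reference classifier by the method of Natarajan *et al.* [2013]. Its Theorem 2.1 assumes identical workers, sufficiently many of them, and an optimal classifier whose error on each class is at most $1/2-\Delta$. It concludes that honesty is a BNE and that certain uninformative and permutation profiles are not. It does not bound what a coalition can earn.

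Multi-task peer prediction gives stronger comparisons between profiles, but each worker's reports there depend only on that worker's own signals (Dasgupta and Ghosh [2013]; Shnayder *et al.* [2016]; Kong [2020]; Liu *et al.* [2020]; Schoenebeck and Yu [2021]). Frongillo [2026] shows that in Kong's mechanism an agreed pattern of answers can outearn honesty. Jurca and Faltings [2009] deter restricted coalitions under a known prior. Han *et al.* [2025] find the coalition sizes that classical peer prediction tolerates when signals are not shared. No mechanism whose payments depend only on reports and a public task assignment is collusion-proof in our sense, because the crowd can sample reports from the honest distribution without working. Verified labels offer a way out (Gao *et al.* [2019]). We show that unlabeled features suffice.

The difficulty is that a coalition controls the data on which its members' references are trained, and a learning algorithm may perform better on corrupted data. We transform an arbitrary algorithm so that corrupting reports never improves the expected reference. We then show that, for VC classes, the transformation costs only a constant factor.

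Several ingredients are borrowed. Subtracting the score on an unrelated task comes from Dasgupta and Ghosh [2013], and Liu and Guo [2020] use it for learning. The good behavior of $\delta$ under label noise appears in Menon *et al.* [2015]. Kong and Schoenebeck [2018] connect peer prediction to conditionally independent views, and Kong [2020] multiplies independent estimates to cancel an unknown sign. Our average over noise levels is the semigroup solution of a Poisson equation, as in Stein's method (Barbour [1988]), and its harmonic weights are those of the potential of Hart and Mas-Colell [1989]. Bousquet *et al.* [2022] make learners monotone in the sample size, whereas we need monotonicity in the correctness of each report.

## 2 Mechanism and results

For a pair $w=(\mathbf x,\mathbf x')$, write $-w:=(\mathbf x',\mathbf x)$ for its *reversal*. The *vote* of $w$ on a function $f$ is
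$$v_f(w):=\tfrac12\big(f(\mathbf x)-f(\mathbf x')\big).$$
A *base learner* $\mathcal A$ is any randomized map from finite lists of pairs to classifiers. It is *nondegenerate* if, on the empty list, it returns some $h$ with $\delta(h)\ne0$ with positive probability.

This condition can be met without knowing $\mathcal D$. On the empty list, return the $\pm1$ indicator of a random box with rational corners, giving each box positive probability. If $\mathcal D_+\neq\mathcal D_-$, some such box distinguishes them.

---

**Mechanism 1** (`Mono_Peer`)

The parameters are $\mathcal A$ and $u,Z,C_p>0$. Set $w_j:=\hat y_j\cdot(\mathbf x_j,\mathbf x_j')$. For each worker $i$:

1. For a level $\theta\in[0,1]$, replace each $w_j$, $j\ne i$, by $\epsilon_jw_j$, where the $\epsilon_j$ are independent signs of mean $\theta$.
2. Split these $n$ pairs by fair coins into a training set $T$ and a validation set $V$. Shuffle the training pairs, reverse all of them with probability $1/2$, and run $\mathcal A$ on them to obtain $h$.
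3. Let $r_\theta:=\tanh\big(\frac1u\sum_{j\in V}v_h(\epsilon_jw_j)\big)\cdot h$.
4. With the expectation taken over the randomness of steps 1 and 2, define the reference
$$f_{-i}(\mathbf x):=\frac1Z\int_0^1\mathbb E[r_\theta(\mathbf x)]\,\frac{d\theta}{\theta}.$$
5. Pay worker $i$ the amount $\frac{C_p}{2}\big(1+v_{f_{-i}}(w_i)\big)$.

---

Call $Z$ *admissible* if $|f_{-i}|\le1$ on every input. Payments then lie in $[0,C_p]$. Let $H_n:=\sum_{m=1}^n1/m$. Measure the quality of the honest reference by
$$\gamma:=\min_i\ \min_{s\in\{\pm1\}^n}\mathbb E\big[\delta(f_{-i})\mid \text{the other workers are honest and observe } s\big].$$

**Theorem 2.1.**

*(1) Let $N\ge2$, $u>0$, and let $\mathcal A$ be nondegenerate. For every admissible $Z$ we have $\gamma>0$, and `Mono_Peer` is strictly collusion-proof whenever*
$$C_p>\frac{c}{\nu\Delta_a\gamma}.$$
*The value $Z=H_n$ is always admissible. With this value, the same expected payments can be implemented with one call to $\mathcal A$ per worker.*

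*(2) Let $\mathcal F$ be countable, with VC dimension $1\le d<\infty$ and $\delta^*>0$. There are $\mathcal A$ and $u$, depending only on $\mathcal F$ and $N$, such that $\mathcal A$ is nondegenerate and $Z=7$ is admissible. For a universal constant $\kappa'$, if $n\ge\kappa' d/(\nu a\delta^*)^2$, then $\gamma\ge\delta^*/50$. Strict collusion-proofness then holds whenever*
$$C_p>\frac{50\,c}{\nu\Delta_a\delta^*}.$$

*(3) Consider identical workers and any mechanism with payments in $[0,C_p]$, no verified labels and no repeated tasks.*

*(a) Suppose that $a_i(0)=0$, or that effort does not change the marginal distribution of the signal. If honesty is a BNE, then $C_p\ge c/(2\nu\Delta_a\mathrm{TV})$, even if the mechanism knows $\mathcal D$ and the error rates.*

*(b) For all $d\geq1$, $a\in(0,1]$ and $\delta^*\in(0,1/2]$, there are a class of VC dimension $d$ and a family of environments with these parameters, $\nu=1/4$ and $\Delta_a=a$, with the following property. If honesty is a BNE throughout the family, then*
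$$C_p\ge\frac{c}{a\delta^*}\sqrt{\frac{d}{n(a\delta^*)^2}}.$$

When $\delta^*=\mathrm{TV}$ and the hypotheses of (3a) hold, the payment in (2) is within a factor of $100$ of what a BNE requires. By (3b), a payment of this order needs $\Omega(d/(a\delta^*)^2)$ workers in the worst case. Part (2) makes no claim about running time.

Under the assumptions of Liu and Chen [2016], $\delta^*\ge2\Delta$ and $\Delta_a\ge2\Delta_p$, where $\Delta_p$ is the smaller of the two error reductions due to effort. So $C_p=13c/(\nu\Delta_p\Delta)$ suffices in (2). Section 2.5 treats their remaining conclusions.

**Intuitive reasoning.** Suppose the reports carry a signal of strength $t\ge0$, and let $q(t)$ be the expected value of $\delta(r_1)$. We know nothing about the shape of $q$. Validation does ensure $q(t)\ge0$, because it tends to reverse a classifier that points the wrong way. Step 1 changes the strength to $\theta t$, so the quality of the reference is proportional to
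$$\int_0^1q(\theta t)\frac{d\theta}\theta=\int_0^tq(\tau)\frac{d\tau}\tau ,$$
which is nondecreasing in $t$. We now prove an exact version of this for finitely many reports.

### 2.1 Honest reports give the best reference

Reversing all $n$ input pairs leaves the law of $h$ unchanged and changes the sign of the validation sum. Hence $\mathbb E[r_\theta]$ and $f_{-i}$ are odd under this reversal. They are also invariant under permutations of the input pairs.

**Lemma 2.2.** *The integral in step 4 converges. The value $Z=H_n$ is admissible, and can be implemented with one call to $\mathcal A$.*

*Proof.* Generate $\epsilon_j$ by *keeping* pair $j$ with probability $\theta$, and orienting it by a fair coin otherwise. Let $\bar r_m$ be the mean output of step 3 given that exactly $m$ pairs are kept. It does not depend on $\theta$. Also $|\bar r_m|\le1$, and $\bar r_0=0$ by oddness. Therefore
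$$\int_0^1\mathbb E[r_\theta]\frac{d\theta}\theta=\sum_{m=1}^n\bar r_m\binom nm\int_0^1\theta^{m-1}(1-\theta)^{n-m}d\theta=\sum_{m=1}^n\frac{\bar r_m}{m}.$$
This proves admissibility. To implement the mechanism, draw $m$ with probability $1/(mH_n)$, keep $m$ random pairs, orient the rest by fair coins, and run steps 2 and 3 once. Use the output in place of $f_{-i}$. Expected payments are unchanged because step 5 is affine in the reference. ∎

Fix $i$, the reports, and the true labels of all points $\mathbf x_j,\mathbf x_j'$ with $j\ne i$. Let $J$ be the set of indices whose two labels differ, and put $\sigma_j:=\hat y_jy_j$ for $j\in J$. Under this conditioning the pairs are independent. For $j\in J$, the pair $w_j$ has law $\mathcal D_+\otimes\mathcal D_-$ if $\sigma_j=1$, and the reversed law otherwise. For $j\notin J$, its law is invariant under reversal.

So, for fixed $J$ and fixed labels outside $J$, we can define functions on $\{\pm1\}^J$ by
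$$Q(\sigma):=\mathbb E\,\delta(r_1),\qquad \Phi(\sigma):=Z\cdot\mathbb E\,\delta(f_{-i}).$$
Both are odd and symmetric in their coordinates.

**Lemma 2.3.** *If $\mathcal A$ is nondegenerate, then $\Phi$ is strictly increasing in each coordinate.*

*Proof.* Let $m=|J|\ge1$, and let $\sigma$ be uniform on $\{\pm1\}^J$. For $0\le k<m$, let $U_k(\sigma)$ indicate that more than $k$ coordinates equal $+1$. We first show that
$$\mathbb E[Q\,U_k]>0.\tag{1}$$

Condition on the split, on $\sigma_{T\cap J}$ and on $h$. The coordinates $\sigma_{V\cap J}$ remain uniform. As a function of these coordinates, the conditional mean of $\delta(r_1)$ is
$$F(\sigma_{V\cap J})=\delta(h)\,\mathbb E\Big[\tanh\Big(\frac1u\sum_{j\in V}v_h(w_j)\Big)\,\Big|\,\sigma_{V\cap J}\Big].$$
This function is odd, so its mean is zero. For $j\in V\cap J$, the vote $v_h(w_j)$ lies in $\{-1,0,1\}$ and has mean $\sigma_j\delta(h)$. Its probability of being zero does not depend on $\sigma_j$. Changing $\sigma_j$ from $-1$ to $+1$ therefore changes $F$ by
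$$\delta(h)^2\;\mathbb E\Big[\tanh\frac{W+1}u-\tanh\frac{W-1}u\Big]\ge0,$$
where $W$ is the sum of the other validation votes. The change is positive if $\delta(h)\ne0$.

Nondecreasing functions of independent signs have nonnegative covariance (Harris [1960]). So the conditional mean of $FU_k$ is nonnegative. With positive probability, $T=\emptyset$ and $\delta(h)\ne0$. In that case $F$ is a strictly increasing function of the number of plus signs, and $U_k$ is a nonconstant nondecreasing function of that number. Their covariance is then positive, which proves (1).

Now expand $Q(\sigma)=\sum_{I\ne\emptyset}\widehat Q(I)\sigma^I$, where $\sigma^I:=\prod_{j\in I}\sigma_j$. Step 1 replaces $\sigma_j$ by $\epsilon_j\sigma_j$, which multiplies the coefficient of $\sigma^I$ by $\theta^{|I|}$. Integrating against $d\theta/\theta$ gives $\widehat\Phi(I)=\widehat Q(I)/|I|$.

Let $\partial_j$ denote half the difference between the values at $\sigma_j=1$ and $\sigma_j=-1$. Let $\Phi_k$ be the value of $\Phi$ at points with $k$ plus signs. By Parseval's identity,
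$$\mathbb E[QU_k]=\sum_I|I|\,\widehat\Phi(I)\widehat U_k(I)=\sum_{j\in J}\mathbb E[\partial_j\Phi\;\partial_jU_k]=\frac m4\binom{m-1}{k}2^{-(m-1)}(\Phi_{k+1}-\Phi_k).$$
The last step uses that $\partial_jU_k$ equals $1/2$ when exactly $k$ other coordinates are positive, and vanishes otherwise. By (1), $\Phi_{k+1}>\Phi_k$. ∎

Let $s_j$ be the signal that worker $j$ would observe with effort, and put
$$b_j:=\Pr(y_j=1\mid s_j)-\mathcal P_+ .$$
By Bayes' rule, $b_j=\pm\nu a_j(1)/\Pr(s_j=\pm1)$ on the event $s_j=\pm1$. Hence
$$\operatorname{sgn}b_j=s_j,\qquad |b_j|\ge\nu a_j(1),\qquad\mathbb E|b_j|=2\nu a_j(1),\qquad\mathbb E[v_f(\mathbf x_j,\mathbf x_j')\mid s_j]=b_j\delta(f).\tag{2}$$
Let $G_i(z\mid s)$ be the mean of $\delta(f_{-i})$ given $s_{-i}=s$, when the other workers report the fixed vector $z$.

**Lemma 2.4.** *If $\mathcal A$ is nondegenerate, then $G_i(s\mid s)=-G_i(-s\mid s)>0$, and $|G_i(z\mid s)|<G_i(s\mid s)$ for all $z\ne\pm s$.*

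*Proof.* Condition on $s$, on $J$ and on the labels outside $J$. The labels $y_j$, $j\in J$, are then independent with means $\mu_j=b_j/\Pr(j\in J\mid s_j)$, and $\mu_j$ has sign $s_j$. Extend $\Phi$ multilinearly to $[-1,1]^J$. The conditional mean of $Z\delta(f_{-i})$ is $\Phi((z_j\mu_j)_{j\in J})$.

The extension is odd, and by Lemma 2.3 it is strictly increasing in each coordinate. So
$$\big|\Phi((z_j\mu_j)_{j\in J})\big|\le\Phi((|\mu_j|)_{j\in J}),$$
and the right side is the value at $z=s$. With positive probability, $J$ contains all $n$ indices. On that event the right side is positive, and the inequality is strict unless $z=\pm s$. Averaging proves the lemma. ∎

### 2.2 Proof of Theorem 2.1(1)

Lemma 2.2 gives the claims about $H_n$, and Lemma 2.4 gives $\gamma>0$. It remains to handle adaptive effort.

We realize the low-effort signal $s_j^0$ as a noisy copy of $s_j$. Let $\lambda=a_j(0)/a_j(1)\in[0,1)$. Using independent randomness, set
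$$s_j^0=\begin{cases}s_j&\text{with probability }\lambda,\\ +1&\text{with probability }p_{j,-}(0)-\lambda p_{j,-}(1),\\ -1&\text{with probability }p_{j,+}(0)-\lambda p_{j,+}(1).\end{cases}$$
These probabilities are nonnegative and sum to one, and $s_j^0$ has error rates $p_{j,\pm}(0)$. We run a joint strategy by showing it $s_j$ or $s_j^0$, according to its choice of $e_j$.

Given $s$, the vector $s^0$ and the seed carry no further information about features or labels. By (2), the expected payment of worker $i$ given $s$, $s^0$ and the seed is
$$\frac{C_p}2\big(1+\hat y_i\,b_i\,G_i(\hat y_{-i}\mid s_{-i})\big).\tag{3}$$
Under honesty it is $\frac{C_p}2(1+|b_i|G^*)$, where $G^*:=G_i(s_{-i}\mid s_{-i})\ge\gamma$.

Let $\mathcal G$ be the $\sigma$-field generated by the seed and by $(s_j,s_j^0)_{j\ne i}$. It is independent of worker $i$'s task and signals. The effort $e_i$ is chosen before worker $i$'s signal is seen, so $e_i$ is $\mathcal G$-measurable. So is $G^*$.

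*On the event $e_i=1$.* By Lemma 2.4, (3) is at most its honest value, with equality only if $\hat y=\pm s$.

*On the event $e_i=0$.* All reports are determined by $\mathcal G$ and $s_i^0$. Given these, $b_i$ has mean $b_i^0:=\Pr(y_i=1\mid s_i^0)-\mathcal P_+$, and $\mathbb E|b_i^0|=2\nu a_i(0)$. By Lemma 2.4,
$$\mathbb E\big[\hat y_ib_iG_i(\hat y_{-i}\mid s_{-i})\,\big|\,\mathcal G\big]\le2\nu a_i(0)\,G^*.$$
The honest value is $2\nu a_i(1)G^*$. The worker thus loses at least $C_p\nu\Delta_a\gamma>c$ in conditional expected payment, and saves only $c_i$.

This proves collusion-proofness. If worker $i$ attains the honest utility, then $e_i=1$ and $\hat y=\pm s$ almost surely.

Suppose that in this case another worker $k$ shirks with positive probability. Fix the seed and the signals of the workers other than $k$ within that event. Then $\hat y$ is a function of $s_k^0$, and so is $s_k=\hat y_k\hat y_is_i$. For any $\pm1$-valued function of $s_k^0$, one minus the sum of its error rates is $0$ or $\pm a_k(0)$. This contradicts $a_k(1)>a_k(0)\ge0$. So everyone exerts effort, and $\tilde y=s$. ∎

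### 2.3 Proof of Theorem 2.1(2)

The normalizer $H_n$ would lose a factor of order $\log N$. We avoid this by making the learner abstain when its input is more informative than necessary.

We use the following standard bound. For any $n$ fixed points and independent fair signs $\xi_j$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\xi_jf(\mathbf x_j)\Big|\le\kappa\sqrt{dn},$$
where $\kappa$ is universal (see the proof of Theorem 8.3.23 in Vershynin [2018]). Set $u:=2\kappa\sqrt{dn}$. Symmetrization, applied to each coordinate of a pair, gives
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\big(v_f(W_j)-\mathbb Ev_f(W_j)\big)\Big|\le u\tag{4}$$
for at most $n$ independent random pairs $W_j$, not necessarily identically distributed. A pair $(\mathbf x,\mathbf x)$ has vote zero, so (4) also covers sums over an independently sampled subset.

**The learner.** Given a nonempty list, compute $\rho:=\max_{f\in\mathcal F}|\sum_wv_f(w)|$. If $\rho\le72u$, return a maximizer. Otherwise *abstain* by returning the constant $+1$, which makes $r_\theta=0$. On the empty list, return a random member of $\mathcal F$, giving each member positive probability. This learner is nondegenerate because $\delta^*>0$.

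**The value $Z=7$ is admissible.** Fix arbitrary input pairs and a split. Let $\rho_T$ and $\rho_V$ be the values of $\rho$ on the two parts *before* noise is added.

Fix $h\in\mathcal F$, and match its positive and negative validation votes as far as possible. After noise is added, each matched couple contributes a symmetric variable $\epsilon_j-\epsilon_k$. At most $\rho_V$ nonzero votes are unmatched, and they have a common sign. Each of them is kept with probability $\theta$ and otherwise receives a fair sign. The noisy validation sum therefore has the form $\pm L+W$, where $L\geq0$, $\mathbb EL\le\theta\rho_V$, and $W$ is symmetric given $L$. Since $\tanh$ is odd, bounded by $1$ and 1-Lipschitz, the mean of the factor in step 3 has absolute value at most $\min\{1,\theta\rho_V/u\}$.

By (4), the value of $\rho$ on the noisy training pairs is at least $\theta\rho_T-Y$, for some $Y\geq0$ with $\mathbb EY\le u$. The learner abstains unless $72u+Y\ge\theta\rho_T$. By Markov's inequality, this event has probability at most $73u/(\theta\rho_T)$.

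Put $\alpha=\rho_V/u$ and $\beta=\max\{1,\rho_T/(73u)\}$. Training noise and validation noise are independent. So, given the split,
$$\int_0^1|\mathbb E\,r_\theta(\mathbf x)|\frac{d\theta}\theta\le\int_0^\infty\min\{1,\theta\alpha\}\min\Big\{1,\frac1{\theta\beta}\Big\}\frac{d\theta}\theta\le2+\ln\max\{1,\alpha/\beta\}.$$

Let $Y':=\sup_f|\sum_Vv_f(w_j)-\sum_Tv_f(w_j)|$. Then $\rho_V\le\rho_T+Y'$, so $\alpha/\beta\le73+Y'/u$. Applying (4) to randomly reversed pairs gives $\mathbb EY'\le u$ over the split. By Jensen's inequality, the integral in step 4 has absolute value at most $2+\ln74<7$.

**The bound on $\gamma$.** Let the other workers be honest, and condition on their signals. By (2), $B:=\sum_{j\ne i}|b_j|\ge n\nu a$.

Given the split, the training data and $h$, the validation votes are independent with means $\theta|b_j|\delta(h)$. A variable in $\{-1,0,1\}$ with nonnegative mean stochastically dominates its negative. Applying this to the votes multiplied by the sign of $\delta(h)$ gives, for every $\theta$,
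$$\mathbb E[\delta(r_\theta)\mid\text{split, training data},h]\ge0.\tag{5}$$

Take $\kappa'=(256\kappa)^2$, so that $B\delta^*/2\ge64u$. The levels $\theta$ for which
$$M:=\theta B\delta^*/2\in[32u,64u]$$
then lie in $(0,1]$, and they have measure $\ln2$ under $d\theta/\theta$. Fix such a level.

Let $S_T(f)$ and $S_V(f)$ be the sums of the noisy votes on the two parts. Each has mean $\theta B\delta(f)/2$. Let $E_T$ and $E_V$ be the events that the respective sum is within $8u$ of its mean for all $f\in\mathcal F$. By (4) and Markov's inequality, each event has probability at least $7/8$.

On $E_T$ we have $M-8u\le\max_f|S_T(f)|\le72u$. So the learner returns a maximizer $h$, and
$$\theta B|\delta(h)|/2\ge M-16u\ge M/2\ge16u.$$
In particular $|\delta(h)|\ge\delta^*/2$. On $E_T\cap E_V$ we also have $\operatorname{sgn}(\delta(h))\,S_V(h)\ge8u$, so $\delta(r_\theta)\ge0.49\,\delta^*$.

We always have $\delta(r_\theta)\ge-\delta^*$, and by (5) the complement of $E_T$ contributes a nonnegative amount. Therefore
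$$\mathbb E\,\delta(r_\theta)\ge\tfrac34(0.49\,\delta^*)-\tfrac18\delta^*\ge0.24\,\delta^*.$$
Using (5) at all other levels, $\gamma\ge0.24\,\delta^*\ln2/7\ge\delta^*/50$. ∎

### 2.4 Proof of Theorem 2.1(3)

(a) Let the other workers be honest. Let $g(\mathbf x)\in[-C_p,C_p]$ be worker $i$'s expected payment for reporting $+1$ minus that for reporting $-1$, given $\mathbf x_i=\mathbf x$. Consider a report $z$ that is independent of $\mathbf x_i$ given $y_i$, and put $\alpha=\Pr(z=1\mid y_i=1)-\Pr(z=1\mid y_i=-1)$. Up to a constant, its expected payment is
$$\mathbb E[1(z=1)g(\mathbf x_i)]=\Pr(z=1)\,\mathbb Eg+2\nu\alpha\,\delta(g).$$
Under either hypothesis, a shirker can produce a report with the honest marginal and with $\alpha=a_i(0)$. In the first case the shirker tosses a biased coin, and in the second reports the low-effort signal. The payment lost is $2\nu\Delta_a\delta(g)\le2\nu\Delta_aC_p\mathrm{TV}$. In a BNE this is at least $c$.

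(b) Let $\mathbf x=(k,\xi)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Let $\mathcal F=\{f_t:t\in\{\pm1\}^d\}$, where $f_t(k,\xi)=\xi t_k$. In environment $t$, set $\mathbb E[y\mid\mathbf x]=\delta^*f_t(\mathbf x)$. Both error rates are $(1-a)/2$ with effort and $1/2$ without. These environments have the stated parameters. Put $\omega=a\delta^*\le1/2$.

Draw $t$ uniformly. Let $O$ be everything the mechanism sees except $\hat y_i$, and write $\mathbf x_i=(k,\xi)$. Honest effort must be paid at least $c$ more than a fair coin toss, so
$$c\le\frac{C_p}2\,\mathbb E\big|\mathbb E[\tilde y_i\mid O]\big|=\frac{C_p\,\omega}2\,\mathbb E\big|\mathbb E[t_k\mid O]\big|.$$
Given $\mathbf x_i$, the last expectation is the total variation distance between the laws of $O$ under $t_k=1$ and $t_k=-1$. With the other coordinates of $t$ fixed, the Kullback–Leibler divergence between these laws is
$$\frac nd\,\omega\ln\frac{1+\omega}{1-\omega}\le\frac{4n\omega^2}d .$$
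By Pinsker's inequality and convexity, the distance is at most $\omega\sqrt{2n/d}$. Hence $c\le C_p\omega^2\sqrt{n/d}$. ∎

### 2.5 Uninformative reports, permutations and the final classifier

Collusion-proofness does not make honesty the only equilibrium. A small change recovers conclusions (2) and (3) of Liu and Chen's theorem.

**Proposition 2.5.** *Assume the conditions of Theorem 2.1(1). Add to each worker's payment $\eta$ times the fraction of other workers whose reports differ from that worker's. For all sufficiently small $\eta>0$, depending on the environment and the mechanism, strict collusion-proofness is preserved. Moreover, no symmetric uninformative profile that reports $+1$ with probability $p\ne1/2$ is an equilibrium.*

*Proof.* Take $\eta$ smaller than $C_p\nu\Delta_a\gamma-c$, and smaller than each of the finitely many gaps between (3) and its honest value at $\hat y\ne\pm s$. The bonus lies in $[0,\eta]$ and is the same at $s$ and $-s$. Both cases in Section 2.2 therefore keep their strict inequalities.

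If the other workers report uninformatively, their pairs have reversal-invariant laws, so $\mathbb Ef_{-i}=0$. Only the bonus then depends on worker $i$'s report, and the worker strictly prefers the less likely label. ∎

Their conclusion (4) says that, under further conditions, permutation is not an equilibrium. We do not reproduce it, and it cannot hold under our hypotheses alone. The reason is a standard relabeling argument (see Liu *et al.* [2020]). Negating all labels and signals gives another environment that satisfies the same hypotheses. Honesty in one environment produces the same observations as inversion in the other. So if a mechanism using only features and reports is collusion-proof in both, the two profiles have equal utilities, and inversion is also an equilibrium.

One verified label removes the tie. Treat it as an additional worker who is always honest, and apply Theorem 2.1 to the enlarged crowd. The report vector $-\tilde y$ is then unavailable, so honesty is the unique maximizer of each worker's utility.

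Repeated tasks are not needed for incentives, but they are useful for minimizing the 0-1 risk. They can be added without helping coalitions. Recruit $K_0\le N$ additional couples of workers. For each couple, a secret fair coin decides whether its two members share one fresh task or receive two independent fresh tasks. If they share a task, each is paid $C_p$. Otherwise each receives twice the payment of step 5, computed with the reference $f_{-1}$ and a fresh unlabeled point. Their reports enter no reference.

**Proposition 2.6.** *Assume the conditions of Theorem 2.1(1), with all workers identical. The extended mechanism is collusion-proof. If all workers attain their honest utilities, then almost surely everyone exerts effort and $\hat y=\pm\tilde y$.*

*Suppose also that the prior is known and that $\mathcal F$ is countable with VC dimension $1\le d<\infty$. From honest reports the learner can compute $\hat f\in\mathcal F$ such that, given that $K\ge1$ tasks were shared,*
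$$\mathbb E R_{\mathcal D}(\hat f)-R^*=O\Big(\frac1a\sqrt{\frac dN}+\frac1{\nu a^2\sqrt K}\Big).$$

*Proof.* For an original worker, the additional signals act as part of the seed, so Section 2.2 applies.

For an additional worker $i$, the joint law of the other workers' signals does not depend on the coin of $i$'s couple. So $e_i$ is independent of that coin. Given distinct tasks, Section 2.2 applies with doubled payments, and the doubling compensates for the probability $1/2$ of this event. Equality forces $e_i=1$, and forces the reports of workers $i,2,\dots,N$ to equal their signals up to a common sign. This conclusion extends to a shared task, because every signal configuration possible in that case is also possible with distinct tasks.

For learning we use the matching statistic of Liu and Chen [2016]. Let $q=\Pr(\tilde y=1)$. Two signals on one task are both positive with probability $q^2+\nu a^2$. Substituting empirical frequencies and truncating at zero gives estimates $\hat q$ and $\hat a^2$. Put
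$$t=q+a(\tfrac12-\mathcal P_+),\qquad\hat t=\hat q+\hat a(\tfrac12-\mathcal P_+).$$
Since $|\hat a-a|\le|\hat a^2-a^2|/a$, we have $\mathbb E|\hat t-t|=O(1/(\nu a\sqrt K))$.

Note that $t\in[0,1]$ and $\Pr(\tilde y=1\mid\mathbf x)-t=a\,(\Pr(y=1\mid\mathbf x)-\frac12)$. Hence
$$R_{\mathcal D}(f)=\mathcal P_+-\tfrac2a\Lambda(f),\qquad\Lambda(f):=\mathbb E\big[1(f(\mathbf x)=1)\,(1(\tilde y=1)-t)\big].$$
Let $\hat f$ maximize the empirical version of $\Lambda$ on the $N$ original tasks, with $\hat t$ in place of $t$. Then $\sup_f\Lambda(f)-\Lambda(\hat f)$ is at most $|\hat t-t|$ plus twice the uniform deviation of the empirical version at the true $t$. By symmetrization and the VC bound of Section 2.3, this deviation has mean $O(\sqrt{d/N})$. ∎
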